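# Group-Fair Online Allocation in Continuous Time Is as Easy as Its Easiest Group

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Cayci, Gupta and Eryilmaz, a controller shares a time budget $B$ among $K$ groups, learns a deadline for each group from delayed full-information feedback, and has regret $\tilde O(B^{-1/2})$. Let $\Delta_k$ be the gap between the reward rates of the two best deadlines of group $k$. Since every group must be served, one expects the smallest gap to govern the regret. We show that for a large known budget, one large gap is enough. For $\alpha$-fair utilities, two deadlines, delay $\tau$ and sorted gaps at least $\delta_1\ge\dots\ge\delta_K$, the minimax regret is
$$\frac1B\Big(\tau+\min_{j\in[K]}\frac{\log(2K/j)}{\delta_j\log(2K)}\Big),$$
up to constant factors and an additive $O(1/B)$. In particular, adding equally hard groups lowers the regret. The lower bound holds for any number of deadlines, and the terms $j=1$ and $j=K$ remain achievable up to an additive $O(B^{-1}\log\log K)$. In contrast, controllers that are fair at intermediate times, or do not know $B$, pay the average of the $1/\Delta_k$ over small gaps. We also give instances on which regret $O(1/B)$ is achievable while the original algorithm has regret $\tilde\Omega(B^{-1/2})$.

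## 1 Introduction

Freelancing platforms and shared servers must decide who works next and how long to wait for the result. Cayci, Gupta and Eryilmaz [1] formulated this as an online learning problem. A controller gives each task to one of $K$ groups, together with a deadline, until a time budget $B$ runs out. It is scored by a concave utility of the groups' expected reward rates, and it sees the outcomes of all groups after a delay. Their algorithm, OLUM, comes with the regret bound $O(\sqrt{\log B/B})$.

We ask how far this bound can be improved. Little can be gained in the worst case, so the main question is how the optimal regret depends on the instance. Let $\Delta_k$ be the gap between the reward rates of the two best deadlines of group $k$. A fair controller cannot avoid any group, and learning the deadline of group $k$ in isolation costs about $1/\Delta_k$. This suggests a regret of $\frac1B\cdot\frac1K\sum_k 1/\Delta_k$.

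That guess is correct for controllers that are fair at all times. However, the utility constrains only the total service of each group, and data on a group keep arriving while it waits. The controller can therefore begin with the groups whose deadlines it is surest about.

This helps even when all gaps equal $\Delta$. After $n$ tasks, chance alone gives some group a lead of order $\sqrt{n\log K}$ in favor of one deadline. A lead $z$ points the wrong way with probability $e^{-\Omega(\Delta z)}$. Mistakes thus end after about $1/(\Delta^2\log K)$ tasks, before the deadline of a typical group can be identified.

Our contributions are the following.

1. **A lower bound for every gap profile.** We prove the lower bound displayed in the abstract for all policies and all finite sets of at least two deadlines (Theorem 1).

2. **A matching algorithm.** One algorithm, which does not know the gaps, attains this bound for every profile when there are two deadlines. With more deadlines it attains $\min\{1/\Delta_{\max},1/(\Delta_{\min}\log 2K)\}/B$, up to the delay term and an additive $O(B^{-1}\log\log K)$ (Theorem 3).

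3. **The price of short-term fairness.** Policies that are fair at intermediate times pay for every small gap (Theorem 2). This covers all uniformly consistent policies that do not know $B$, so no doubling trick can recover the known-budget rate. OLUM can be worse than our algorithm by a factor of order $\sqrt{B/\log B}$ (Proposition 2).

**Related Work:** The model and its offline optimum are from [1]. For renewal systems with observed task types and a single reward, Neely [2] proved matching upper and lower bounds of order $n^{-1/2}$ after $n$ tasks, and of order $n^{-1}\log n$ under strong concavity. Our worst-case bound in Corollary 2(ii) is an analogue of the former. Logarithmic regret for learning deadlines from bandit feedback, without fairness, appears in [3, 4]. Concave objectives with bandit feedback are treated in [5]. For $K$ stochastic experts with gap $\Delta$, the optimal cumulative regret is $\Theta(\log K/\Delta)$ [6]; in our problem the logarithm is in the denominator. We know of no earlier gap-dependent characterization for the model of [1].

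Several of our ideas have precedents. Making confident decisions first is central to self-directed learning [7, 8], where the learner orders the points it must classify. In pure exploration with several correct answers, the easiest answer determines the sample complexity [9]. Our voting procedure is a variant of the Bernoulli race [10], and the label-swapping argument in Lemma 1(a) is classical in sequential selection [11].

## 2 Online Learning Framework and Regret Decomposition

Fix deadlines $\mathbb T=\{t_1<\dots<t_L\}$ with $L\ge2$ and $t_1\ge1$. On task $n$, group $k$ has completion time $X_{k,n}$ and reward $\overline R_{k,n}$. These pairs are independent across $k$ and i.i.d. across $n$. The decision $(G_n,T_n)=(k,t)$ uses time $\min\{X_{k,n},t\}$ and earns $R_{k,n}(t)=\overline R_{k,n}\mathbb I\{X_{k,n}\le t\}$.

Before task $n$, a policy knows the outcomes of all groups on tasks $1,\dots,n-\tau$, where $\tau\ge1$. It has a clock, may randomize, and may know $B$. Let $N^\pi(B)$ be the first task that ends after time $B$. As in [1], put
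$$\overline r^\pi_k(B)=\frac1B\,\mathbb E\sum_{n\le N^\pi(B)}\mathbb I\{G_n=k\}R_{k,n}(T_n).$$

Fix $\alpha>0$ and weights $w_k\in[w_0,1]$ with $w_0>0$. Let $u(x)=x^{1-\alpha}/(1-\alpha)$, or $u=\log$ if $\alpha=1$. Define
$$U^\pi(B)=\frac1K\sum_k w_k\,u\big(K\overline r_k^\pi(B)\big),\qquad \mathtt{REG}^\pi(B)=\mathtt{OPT}(B)-U^\pi(B).$$
This is the $\alpha$-fair utility of [1], rescaled so that wasting one unit of time costs $\Theta(1/B)$ for every $K$. The benchmark $\mathtt{OPT}$ may be the best stationary randomized policy, as in [1], or the best causal policy for the instance. All our results hold for both.

Write
$$\theta_k(t)=\mathbb E R_{k,1}(t),\qquad \mu_k(t)=\mathbb E\min\{X_{k,1},t\},\qquad r_k(t)=\theta_k(t)/\mu_k(t).$$
Let $t_k^*$ maximize $r_k$, and put $r_k^*=r_k(t_k^*)$ and $g_k(t)=r_k^*-r_k(t)$.

**Definition 1 (Instances and gaps).** Fix a known $r_0\in(0,1/(2t_L)]$. The class $\mathcal I$ consists of all instances with $X_{k,n}\ge1$, $\overline R_{k,n}\in[0,1]$ and $r_k^*\ge r_0$. The *gap* of group $k$ is $\Delta_k=\min_{t\ne t_k^*}g_k(t)$. The sorted gaps are $\Delta_{\max}=\Delta_{(1)}\ge\dots\ge\Delta_{(K)}=\Delta_{\min}$.

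Throughout, $c,C>0$ denote constants that depend only on $\alpha,\mathbb T,r_0,w_0$ and may change between lines. They never depend on $K$, $B$, $\tau$ or the gaps. We set $1/0=\infty$.

The optimal time shares [1, Proposition 5] are
$$\varphi_k=\frac{w_k^{1/\alpha}(r_k^*)^{1/\alpha-1}}{\sum_i w_i^{1/\alpha}(r_i^*)^{1/\alpha-1}}.\tag{1}$$
They satisfy $\phi\le K\varphi_k\le1/\phi$, where $\phi=w_0^{1/\alpha}r_0^{|1/\alpha-1|}$.

Regret comes from wrong deadlines and from wrong shares. To separate the two, put
$$M=\mathbb E\sum_{n\le N^\pi(B)}g_{G_n}(T_n),\qquad y_k=\frac{\overline r_k^\pi(B)}{r_k^*},\qquad h(z)=u(1)-u(z)+z-1\ge0.$$

**Proposition 1 (Regret decomposition).** For every policy and every instance in $\mathcal I$,
$$B\cdot\mathtt{REG}^\pi(B)=\lambda\Big(W+B\sum_k\varphi_k\,h(y_k/\varphi_k)+\varepsilon\Big),$$
where $\lambda\in[c,C]$, $M\le W\le (t_L/r_0)M$ and $|\varepsilon|\le t_L$.

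The proof is in Appendix A. The term $\varepsilon$ arises because the last task may overrun the budget. It accounts for the additive constants in our lower bounds.

## 3 Lower Bounds

Our lower bounds use one family of instances. Let $t^-=t_{L-1}$ and $t^+=t_L$.

**Definition 2 (The family $\nu_d$).** For $d\in[-1,1]^K$, let $X_{k,n}$ be uniform on $\{t^-,t^+\}$, and let $\xi_{k,n}$ be an independent sign with mean $d_k$. Set
$$\overline R_{k,n}=\frac{t^-}{t^+}\quad\text{if }X_{k,n}=t^-,\qquad \overline R_{k,n}=\frac{t^+-t^-}{2t^+}\Big(1+\frac{\xi_{k,n}}2\Big)\quad\text{if }X_{k,n}=t^+.$$

Deadlines below $t^-$ earn nothing, and
$$r_k(t^-)=\frac1{2t^+},\qquad r_k(t^+)=\frac1{2t^+}+\Delta_0d_k,\qquad\text{where }\Delta_0=\frac{t^+-t^-}{4t^+(t^++t^-)}.$$
Hence $\nu_d\in\mathcal I$ and $\Delta_k=\Delta_0|d_k|$, and the sign of $d_k$ determines the best deadline.

A *profile* is a vector $\delta$ with $\Delta_0\ge\delta_1\ge\dots\ge\delta_K>0$. Let $\mathcal I(\delta)$ be the set of instances in $\mathcal I$ with $\Delta_{(j)}\ge\delta_j$ for all $j$. Put
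$$\Lambda_j=\log\frac{2K}j,\qquad\Lambda=\log(2K),\qquad\Gamma(\delta)=\min_{j\in[K]}\frac{\Lambda_j}{\Lambda\,\delta_j}.$$
Let $\Gamma_0(\delta)$ be the same minimum taken over $j\in\{1,K\}$ only.

**Theorem 1 (Lower bound for all policies).** For every profile $\delta$, every $B\ge t_L\max\{\tau,\Lambda\Gamma(\delta)^2\}$ and every policy $\pi$, some instance in $\mathcal I(\delta)$ has
$$B\cdot\mathtt{REG}^\pi(B)\ge c\big(\tau+\Gamma(\delta)\big)-C.$$

The proof, in Appendix B, draws the gaps from a shifted exponential distribution. This prior is likely to dominate the profile, and it keeps all $K$ signs uncertain simultaneously for order $\Lambda\Gamma^2$ tasks.

We next consider policies that cannot postpone any group for long.

**Definition 3 (Prompt policies).** Let $4\le b_0\le B$. A policy $\pi$ for budget $B$ is *$b_0$-prompt* if
$$\tfrac12\varphi_kr_k^*\le\overline r_k^\pi(b)\le2\varphi_kr_k^*$$
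for all instances in $\mathcal I$, all groups $k$ and all times $b\in[b_0,B]$.

**Theorem 2 (Price of short-term fairness).** Let $\pi$ be $b_0$-prompt and let $\eta\in[0,1]^K$. On average over the $2^K$ instances $\nu_d$ with $d_k=\pm\eta_k$,
$$B\cdot\mathtt{REG}^\pi(B)\ge\frac cK\sum_{k:\ b_0\le\eta_k^{-2}\le B}\frac1{\Delta_k}-C.$$

The proof is in Appendix C. It compares three instances, because a group's share $1/K$ is too small for the usual two-point total variation argument.

## 4 Serving the Most Confident Group First (MCF)

The algorithm needs a measure of confidence that is comparable across groups with different distributions. We obtain one by converting samples into votes.

**Votes.** Split the observed tasks into consecutive blocks of $L$. For a block $n_1,\dots,n_L$ and a group $k$, draw $l\in[L]$ uniformly. Cast a vote for $t_l$ with probability
$$R_{k,n_l}(t_l)\prod_{i\ne l}\frac{\min\{X_{k,n_i},t_i\}}{t_L},$$
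and abstain otherwise. All these draws are independent.

A vote for $t_l$ has probability $r_k(t_l)\prod_i\mu_k(t_i)/(Lt_L^{L-1})$. Thus a block casts a vote with probability at least $p_0=r_0/(Lt_L^{L-1})$, and the votes cast are i.i.d. with law $v_k(t)\propto r_k(t)$.

Put $D=L\lceil8/p_0\rceil$. Group $k$ is *ready at level $m\ge1$* if the first $Dm$ tasks yield at least $m$ votes. In that case, count its first $m$ votes. Let $\tilde t_k$ be a deadline with the largest count, and let the *lead* $Z_k$ be the largest count minus the second largest. For a group that is not ready, set $\tilde t_k=t_1$ and $Z_k=0$.

**Definition 4 (MCF Algorithm).** Choose an integer $0\le n_0\le\phi B/(2Kt_L)$.

* **Phase 1 ($n\le n_0$).** Let $m=\lfloor(n-\tau)/D\rfloor$. If $m<1$, act arbitrarily. Otherwise serve a group $k$ with the largest lead at level $m$, breaking ties uniformly, and use deadline $\tilde t_k$. Let $s_k$ be the total time spent on group $k$ in this phase.

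* **Phase 2 ($n>n_0$).** Let $\hat\theta_k,\hat\mu_k$ be the empirical means over the first $n-\tau$ tasks, with $\hat\theta_k=0$ and $\hat\mu_k=1$ if $n\le\tau$. Let $\hat t_k$ maximize $\hat r_k=\hat\theta_k/\hat\mu_k$. Compute $\hat\varphi$ from (1), using $\max\{r_0,\hat r_k(\hat t_k)\}$ in place of $r_k^*$. Choose $(k,\hat t_k)$ with probability proportional to
$$(\hat\varphi_k-s_k/B)\big/\hat\mu_k(\hat t_k).$$

**Interpretation:** Phase 1 lends time to whichever group currently has the clearest deadline. It is short enough that no group receives more than half of its final share. Phase 2 deducts these loans. With $n_0=0$, the algorithm does not use $B$.

**Theorem 3 (Regret bound for MCF).** Consider an instance in $\mathcal I$ with sorted gap vector $\Delta$. Let
$$H=\begin{cases}\Gamma(\Delta),&L=2,\\ \Gamma_0(\Delta)+\log\log(8K),&L\ge3.\end{cases}$$
For $B\ge C\tau$,
$$B\cdot\mathtt{REG}^{\tt MCF}(B)\le C\bigg(\tau+\min\{\sqrt{n_0},H\}+\frac1K\sum_k\min\Big\{\sqrt B,\frac{e^{-cn_0\Delta_k^2}}{\Delta_k}\Big\}\bigg).$$

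The proof is in Appendix D. Unless stated otherwise, we take $n_0$ as large as allowed. The last term is then at most $1$ once $B\ge CK\Delta_{\min}^{-2}\log(2/\Delta_{\min})$. Together with Theorem 1, this gives our main conclusion.

**Corollary 1 (Minimax regret).** Let $\delta$ be a profile and let $B\ge C\max\{\tau,K\delta_K^{-2}\log(2/\delta_K)\}$. If $L=2$, then
$$c\big(\tau+\Gamma(\delta)\big)-C\ \le\ \inf_\pi\sup_{\mathcal I(\delta)}B\cdot\mathtt{REG}^\pi(B)\ \le\ C\big(\tau+\Gamma(\delta)\big).$$
If $L\ge3$ and $\delta_2=\dots=\delta_K$, the same holds with $C\log\log(8K)$ added on the right.

For example, a single group with gap $\Delta$ ensures $\Gamma\le1/\Delta$, however small the other gaps are. If all groups have gap $\Delta$, then $\Gamma=\log2/(\Delta\log 2K)$.

Call a policy *anytime* if it does not use $B$ and $\limsup_{B\to\infty}\sup_{\mathcal I}\mathtt{REG}^\pi(B)\le0$.

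**Corollary 2.**

(i) **Unknown budget.** Every anytime policy is $b_0$-prompt for some $b_0$ independent of $B$, so Theorem 2 applies to it. Conversely, MCF with $n_0=0$ is anytime and satisfies $B\cdot\mathtt{REG}\le C(\tau+\frac1K\sum_k1/\Delta_k)$ for $B\ge C\tau$.

(ii) **Worst case.** If $B\ge C\max\{K,\tau\}^2$, then $\inf_\pi\sup_{\mathcal I}\mathtt{REG}^\pi(B)=\Theta(B^{-1/2})$.

*Proof.* We have $h\ge c$ outside $[1/2,2]$. By Proposition 1, violating the condition of Definition 3 at time $b$ therefore forces $\mathtt{REG}^\pi(b)\ge c/K-C/b$. This proves the first claim in (i). It also proves the lower bound in (ii) for policies that are not $B$-prompt. For $B$-prompt policies, use Theorem 2 with $\eta_k=B^{-1/2}$. Both upper bounds follow from Theorem 3. ∎

## 5 Examples

We first compare MCF with OLUM [1, Definition 4]. OLUM has a parameter $V$ and keeps a queue $Q_k$ for each group, initially $1$. It chooses $(k,t)$ to maximize $Q_k\hat r_k(t)$. After a task of duration $x$, it adds $x\,(U_k')^{-1}(Q_k/V)$ to each $Q_k$, where $U_k$ is the utility of group $k$. It then subtracts the reward that group earned and takes the positive part.

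Take $K=2$, $\mathbb T=\{1,2\}$, $\tau=1$, $\alpha=1$, $w_1=w_2=1$ and $r_0=1/20$, with the following groups.

* **Group 1:** $X_{1,n}=2$ and $\overline R_{1,n}=1/10$, so $\Delta_1=1/20$.
* **Group 2:** as in Definition 2 with $d_2=\pm\eta$, so $\Delta_2=\eta/24$.

**Proposition 2 (A polynomial separation).** Let $\eta=C\sqrt{\log B/B}$ with $C$ large enough, and let $B$ be large. On both instances, MCF has regret $O(1/B)$. For every $V\ge2$, OLUM has regret at least $c/\sqrt{B\log B}$ on one of them.

The separation between known and unknown budgets also appears under a fixed prior.

**Proposition 3 (Random instances).** Fix $K\ge2$ and $\tau$, and let $d$ be uniform on $[-1,1]^K$. The expected regret of MCF on $\nu_d$ is $O(1/B)$. Every anytime policy has expected regret $\Omega(B^{-1}\log B)$, and MCF with $n_0=0$ attains this order.

Both propositions are proved in Appendix E.

## 6 Conclusion

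With full-information feedback and a known budget, the groups that are hard to learn determine how large the budget must be for the fast rate to apply. The groups that are easy to learn then determine the regret. Requiring fairness at intermediate times, or hiding the budget, removes this advantage.

For $L\ge3$, we have not determined whether the intermediate terms $1<j<K$ of $\Gamma$ are achievable, or whether the $\log\log K$ term is needed. We treated $\mathbb T$ as fixed, and our constants grow at least exponentially in $L$.

## Broader Impact

A fairness criterion based only on totals rewards a learner for postponing the groups it understands least. Waiting can itself harm those groups. Theorem 2 quantifies the efficiency that a platform gives up by ruling out such postponement.

## A Proof of Proposition 1

Write $N=N^\pi(B)\le B+1$. The event $\{n\le N\}$ and the decision $(G_n,T_n)$ are independent of the outcomes of task $n$. Hence
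$$By_k=\mathbb E\sum_{n\le N}\mathbb I\{G_n=k\}\,\mu_k(T_n)\Big(1-\frac{g_k(T_n)}{r_k^*}\Big).\tag{2}$$
Let $\overline B\in[B,B+t_L]$ be the expected time at which task $N$ ends, and put
$$W=\mathbb E\sum_{n\le N}\mu_{G_n}(T_n)\,g_{G_n}(T_n)/r^*_{G_n}.$$
Then $M\le W\le(t_L/r_0)M$, and summing (2) gives $B\sum_ky_k=\overline B-W$.

Let $U^*$ be the utility of the rates $\varphi_kr_k^*$, and let $\lambda=\big(\frac1K\sum_iw_i^{1/\alpha}(r_i^*)^{1/\alpha-1}\big)^\alpha$. By (1), $\frac{w_k}K(K\varphi_kr_k^*)^{1-\alpha}=\lambda\varphi_k$. Therefore
$$U^*-U^\pi(B)=\lambda\sum_k\varphi_k\big(u(1)-u(y_k/\varphi_k)\big)=\frac\lambda B\Big(W+B\sum_k\varphi_kh(y_k/\varphi_k)+B-\overline B\Big).$$
In particular, every causal policy has utility at most $U^*+\lambda t_L/B$.

The stationary policy that chooses $(k,t_k^*)$ with probability proportional to $\varphi_k/\mu_k(t_k^*)$ has $y_k=\varphi_k\overline B/B\ge\varphi_k$. Thus $0\le\mathtt{OPT}(B)-U^*\le\lambda t_L/B$ for both benchmarks, and the result follows. ∎

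## B Proof of Theorem 1

By Proposition 1, it suffices to find instances in $\mathcal I(\delta)$ with $M\ge c\tau$ and with $M\ge c\Gamma$, where $\Gamma=\Gamma(\delta)$. Under $\nu_d$, completion times carry no information about $d$. We may therefore reveal all of them in advance, and reveal the signs $\xi_{k,n}$ with delay $\tau$. Call task $n$ a *mistake* if $T_n\ne t^*_{G_n}$.

**Step 1: the delay.** Take $d$ uniform on $\{-1,1\}^K$. All gaps equal $\Delta_0$, so $\nu_d\in\mathcal I(\delta)$. Each of the first $\tau$ tasks is a mistake with probability at least $1/2$. Hence $M\ge\tau\Delta_0/2$ on some instance. This also settles the case $\Gamma<2/\Delta_0$, so assume from now on that $\Gamma\ge2/\Delta_0$.

**Step 2: the prior.** Put $\sigma=\max_j\delta_j/\Lambda_j=1/(\Gamma\Lambda)$ and $a=\sigma/\Delta_0$. Let $J_1,\dots,J_K$ be independent copies of $\min\{4+\mathrm{Exp}(1),\Lambda\}$. Set $d_k=\pm aJ_k$ with independent uniform signs. Then
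$$|d_k|\le a\Lambda\le\tfrac12,\qquad\Delta_k=\sigma J_k\ge\sigma\log2.$$

We have $\mathbb P(J_k\ge\Lambda_j)=\min\{1,e^4j/(2K)\}$. So the number of $k$ with $J_k\ge\Lambda_j$ either equals $K$ or is binomial with mean at least $27j$. By the Chernoff bound, it is below $j$ with probability at most $e^{-3j}$. Since $\sigma\Lambda_j\ge\delta_j$,
$$\mathbb P\big(\nu_d\notin\mathcal I(\delta)\big)\le\sum_{j\ge1}e^{-3j}<\frac1{16}.\tag{3}$$

**Step 3: all signs remain uncertain.** Let $m\le10^{-5}/(a^2\Lambda)$ and $S_k=\sum_{i\le m}\xi_{k,i}$. Given $d$, the mean of $S_k$ is at most $10^{-5}/a$ in absolute value. Apply Hoeffding's inequality with deviation $1/(33a)$ and take a union bound. The event
$$F=\Big\{\max_k|S_k|\le\frac1{32a}\Big\}$$
then fails with probability at most $2Ke^{-45\Lambda}\le2^{-44}$.

Relative to fair signs, the likelihood of the data of group $k$ is $(1-d_k^2)^{m/2}\exp(S_k\operatorname{artanh}d_k)$. For $|x|\le1/2$ we have $|\operatorname{artanh}x|\le2|x|$ and $1-x^2\ge e^{-2x^2}$. On $F$, the likelihood therefore lies between
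$$\exp(-J_k^2/100-J_k/16)\qquad\text{and}\qquad\exp(J_k/16).$$
Now average over $J_k$, using $\mathbb EJ_k\le5$, $\mathbb EJ_k^2\le26$ and Jensen's inequality. For either sign of $d_k$, the average is at least $e^{-26/100-5/16}>1/2$ and at most $\frac{16}{15}e^{1/4}<3/2$.

The groups are independent under the prior. So on $F$, each sign of each $d_k$ has posterior probability at least $1/4$. Any decision based on these data is thus a mistake with probability at least $\frac14(1-2^{-44})$. By (3), with probability at least $1/8$ it is a mistake and $\nu_d\in\mathcal I(\delta)$.

This applies to each of the first $n_1=\lceil10^{-5}\Delta_0^2\Gamma^2\Lambda\rceil$ tasks. All of them start by time $(n_1-1)t_L\le B$. Therefore
$$\mathbb E\big[M\,\mathbb I\{\nu_d\in\mathcal I(\delta)\}\big]\ge\frac{n_1\sigma\log2}8\ge c\Gamma.\qquad∎$$

## C Proof of Theorem 2

Fix $k$ with $b=\eta_k^{-2}\in[b_0,B]$, and fix the other coordinates of $d$. Write $\mathbb E_\gamma$ for expectation when $d_k=\tanh\gamma$. Put
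$$\beta=\operatorname{artanh}\eta_k,\qquad n=\lfloor b\rfloor+1,\qquad S=\sum_{i\le n}\xi_{k,i}.$$
Then $N^\pi(b)\le n$ and $n\beta^2\le5$.

Let $A^\pm$ count the decisions $(k,t^\pm)$ among the first $N^\pi(b)$ tasks. Since $\theta_k(t^\pm)\in[c,1]$ and other deadlines earn nothing, promptness gives
$$cb/K\le\mathbb E_\gamma[A^++A^-]\le Cb/K\qquad\text{for every }\gamma.\tag{4}$$

Also $\mathbb E_\gamma A^+=\mathbb E_0[A^+e^{\gamma S}]/\cosh^n\gamma$. Since $\beta$ is the midpoint of $-\beta$ and $3\beta$, the Cauchy–Schwarz inequality and (4) give
$$(\mathbb E_\beta A^+)^2\le\cosh^n(3\beta)\,\mathbb E_{-\beta}A^+\;\mathbb E_{3\beta}A^+\le\frac{Cb}K\,\mathbb E_{-\beta}A^+.$$
By (4), one of $\mathbb E_\beta A^-$ and $\mathbb E_\beta A^+$ is at least $cb/K$. In both cases,
$$\mathbb E_\beta A^-+\mathbb E_{-\beta}A^+\ge cb/K.$$

These two terms count mistakes, each of cost $\Delta_k=\Delta_0b^{-1/2}$. Averaged over the signs, group $k$ thus contributes at least $c/(K\Delta_k)$ to $M$. Sum over $k$ and apply Proposition 1. ∎

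## D Proof of Theorem 3

We first study the lead of one group, then bound the loss in Phase 1, and finally control the shares. Put
$$z_m=\min\Big\{m,\sqrt{m\Lambda/(4L)}\Big\}.$$

**Lemma 1.** At every level $m\ge1$, each group $k$ satisfies:

(a) $\mathbb P(\tilde t_k=t\mid Z_k=z)\le e^{-zg_k(t)}$;

(b) $\mathbb E\big[g_k(\tilde t_k)\mathbb I\{Z_k\ge z\}\big]\le Cm^{-1/2}\exp\big(-cm\Delta_k^2-z^2/(2m)\big)$ for $z\ge0$;

(c) $\mathbb P\big(Z_k<m\Delta_k/(2L)\big)\le Ce^{-cm\Delta_k^2}$;

(d) $\mathbb P(Z_k\ge z_m)\ge cK^{-1/2}$.

*Proof.* The expected number of available votes is at least $8m$. By the Chernoff bound, the group is ready with probability at least $1-e^{-3m}$. Given readiness, the counts $(Y_t)$ are multinomial with parameters $m$ and $v=v_k$. Write $*$ for $t_k^*$ and $g$ for $g_k$. All rates are at most $1$, so
$$v(t)/v(*)\le e^{-g(t)},\qquad v(*)-v(t)\ge g(t)/L.$$

(a) The case $z=0$ is trivial. For $z\ge1$ and $t\ne *$, take a count vector with leader $t$ and lead $z$, and swap $Y_t$ with $Y_*$. This map is injective and preserves the lead. The original vector has at most $(v(t)/v(*))^z$ times the probability of its image.

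(b) For $z\ge0$, Hoeffding's inequality gives
$$\mathbb P(Y_t-Y_*\ge z)\le\exp\Big(-\frac{z^2}{2m}-\frac{mg(t)^2}{2L^2}\Big).$$
Multiply by $g(t)$, sum over $t\ne *$, and use $xe^{-mx^2/(4L^2)}\le Cm^{-1/2}$. Failure to be ready matters only for $z=0$, where it adds at most $e^{-3m}$.

(c) Each difference $Y_*-Y_t$ with $t\ne *$ has mean at least $m\Delta_k/L$. Apply Hoeffding's inequality and add $e^{-3m}$.

(d) Put $\epsilon=\min\{1,(z_m+\sqrt{2Lm})/m\}$. Let $v'$ be the mixture of $v$, with weight $1-\epsilon$, and the point mass at $*$. Let $F$ be the event that $Y_*-Y_t\ge z_m$ for all $t\ne *$.

Under $v'$, each difference has mean at least $m\epsilon$ and variance at most $m$. If $\epsilon<1$, Chebyshev's inequality gives $\mathbb P_{v'}(F)\ge1/2$. If $\epsilon=1$, then $F$ is certain. The likelihood ratio of the $m$ votes has second moment
$$\big(1+\epsilon^2(1/v(*)-1)\big)^m\le e^{Lm\epsilon^2}\le e^{4L^2+\Lambda/2}.$$
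By Cauchy–Schwarz,
$$\mathbb P_v(F)\ge\tfrac14e^{-4L^2}(2K)^{-1/2}.\tag{5}$$
Multiplying by the probability of readiness proves (d). ∎

Let $\ell_m$ be the expected value of $g_G(\tilde t_G)$, where $G$ is the group selected at level $m$.

**Lemma 2.** We have $\ell_m\le C/\sqrt m$ and $\sum_{m\ge1}\ell_m\le C(1+H)$.

*Proof.* Implement the tie-breaking by maximizing $Z_k+\omega_k$, where the $\omega_k$ are independent and uniform on $(0,1)$. Write $\ell_m=\ell_m'+\ell_m''$, where the first term comes from the event $\{Z_G\ge z_m\}$ and the second from its complement.

**Step 1: bounds at every level.** Condition on all leads and all $\omega_k$. By independence of the groups and Lemma 1(a), the conditional loss on $\{Z_G\ge z_m\}$ is at most
$$\sum_tg_G(t)e^{-z_mg_G(t)}\le\frac L{z_m}e^{-\Delta_{\min}z_m/2}.\tag{6}$$
On the complement, every lead is below $z_m$. Independence and Lemma 1(b),(d) give
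$$\ell_m''\le CKm^{-1/2}(1-cK^{-1/2})^{K-1}\le C\Lambda^{-2}m^{-1/2}.\tag{7}$$
Since $z_m\ge c\sqrt m$, this proves the first claim. For the second, we may assume $\Delta_{\max}>0$.

**Step 2: high levels.** Let group $k^\circ$ have the largest gap, and put $z=m\Delta_{\max}/(2L)$. If $G=k\ne k^\circ$, then $Z_k\ge z$ or $Z_{k^\circ}<z$. Independence and Lemma 1(b),(c) bound the loss in these cases, and Lemma 1(b) bounds the loss from $k^\circ$ itself. For a constant $c_1$, we obtain
$$\ell_m\le CKm^{-1/2}e^{-c_1m\Delta_{\max}^2}.$$
Put $m_1=4\Lambda/(c_1\Delta_{\max}^2)$. For $m>m_1$, we have $Ke^{-c_1m\Delta_{\max}^2/2}\le1/K$. Together with (7), this gives
$$\sum_{m>m_1}\ell_m+\sum_{m\le m_1}\ell_m''\le\frac C{K\Delta_{\max}}+\frac{C\sqrt{m_1}}{\Lambda^2}\le\frac C{\Lambda\Delta_{\max}}\le CH.$$
It remains to sum $\ell_m'$ over $m\le m_1$.

**Step 3: low levels.** For $m\le m_0=\Lambda/(4L)$, we have $z_m=m$. By (6), these levels contribute at most $C\log\log(8K)$.

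When $L=2$ they contribute only a constant, as follows. We may assume $K\ge2$, since otherwise there are no such levels. Each group has lead $m$ with probability at least $2^{-m-1}$. Let $N_k$ count the groups other than $k$ with lead $m$. Given its own lead $m$, group $k$ is selected with probability
$$\mathbb E\frac1{1+N_k}=\int_0^1\mathbb E x^{N_k}\,dx\le\int_0^1e^{-(1-x)\mathbb EN_k}\,dx\le\frac{2^{m+1}}{K-1}.$$
Group $k$ has lead $m$ for the wrong deadline with probability at most $2^{-m}e^{-m\Delta_k/2}$. Hence
$$\sum_{m\le m_0}\ell_m'\le\frac2{K-1}\sum_k\sum_{m\ge1}\Delta_ke^{-m\Delta_k/2}\le8.$$

**Step 4: intermediate levels.** For $m>m_0$, we have $z_m=\sqrt{m\Lambda/(4L)}$. Comparison with an integral shows that every nonincreasing $f\ge0$ satisfies
$$\sum_{m>m_0}\frac{f(z_m)}{z_m}\le\frac{8L}\Lambda\int_0^\infty f(z)\,dz.\tag{8}$$
Taking $f(z)=e^{-\Delta_{\min}z/2}$ and using (6) bounds the contribution of these levels by $C/(\Lambda\Delta_{\min})$. Taking $f$ to be the indicator of $[0,\sqrt{m_1\Lambda/(4L)}]$ gives
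$$\sum_{m_0<m\le m_1}\frac1{z_m}\le\frac C{\Delta_{\max}}.\tag{9}$$
The intermediate levels therefore contribute at most $C\Gamma_0(\Delta)$. This proves the lemma for $L\ge3$.

**Step 5: every quantile when $L=2$.** Fix $j$ with $\Delta_{(j)}>0$. We show that the intermediate levels contribute at most $C\Lambda_j/(\Lambda\Delta_{(j)})$. If $\Lambda_j>\Lambda/32$, this follows from (6) and (9). So assume $\Lambda_j\le\Lambda/32$. For $m>m_0$, put
$$\beta=\min\Big\{\frac{\Delta_{(j)}}2,\frac{z_m}m\Big\},\qquad x=\frac{\beta z_m}2=\min\Big\{\frac{\Delta_{(j)}z_m}4,\frac\Lambda{16}\Big\},\qquad\kappa=\sqrt{\frac{je^x}K}.$$
We claim that
$$\ell_m'\le\frac C{z_m\max\{1,\kappa\}}.\tag{10}$$
By (6), we may assume that $\kappa$ exceeds a large constant.

Let $S$ be a sum of $m$ fair signs, and let $\omega$ be independent and uniform on $(0,1)$. Inequality (5), applied to the uniform vote law, gives $\mathbb P(S\ge z_m)>1/(K\kappa)$. Choose $\zeta$ such that
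$$\mathbb P(S+\omega\ge\zeta)=\frac1{K\kappa}.$$
Then $\zeta>\lceil z_m\rceil$, so $S+\omega\ge\zeta$ implies $S\ge z_m$.

For a ready group, let $S_k$ be the votes for its best deadline minus the votes for the other one. This is a walk with step odds at least $e^{\Delta_k}$. A walk with step odds $e^{2\gamma}$ has density $e^{\gamma S}/\cosh^m\gamma$ relative to the fair walk, and it is stochastically increasing in $\gamma$. Also $1\le\cosh^m\gamma\le e^{m\gamma^2/2}$. Conditionally on readiness, we thus have
$$\mathbb P(-S_k+\omega_k\ge\zeta)\le\frac{e^{-\Delta_kz_m/2}}{K\kappa}\qquad\text{for every }k,$$
$$\mathbb P(S_k+\omega_k\ge\zeta)\ge\frac{e^{\beta z_m-m\beta^2/2}}{K\kappa}\ge\frac{e^x}{K\kappa}=\frac\kappa j\qquad\text{if }\Delta_k\ge\Delta_{(j)}.$$

By the first inequality, the loss on $\{Z_G+\omega_G\ge\zeta\}$ is at most
$$\sum_k\frac{\Delta_ke^{-\Delta_kz_m/2}}{K\kappa}\le\frac1{\kappa z_m}.$$
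The second inequality applies to at least $j$ independent groups, each ready with probability at least $1/2$. Hence $\mathbb P(Z_G+\omega_G<\zeta)\le e^{-\kappa/2}\le2/\kappa$. Using the conditional bound (6) on this event proves (10).

Finally, $1/\kappa\le e^{(\Lambda_j-x)/2}$, so
$$\frac1{\max\{1,\kappa\}}\le f(z_m)+e^{-\Lambda/64},\qquad\text{where }f(z)=\min\big\{1,e^{\Lambda_j/2-\Delta_{(j)}z/8}\big\}.$$
The integral of $f$ is $(4\Lambda_j+8)/\Delta_{(j)}$. By (8)–(10),
$$\sum_{m_0<m\le m_1}\ell_m'\le\frac{C\Lambda_j}{\Lambda\Delta_{(j)}}+\frac{Ce^{-\Lambda/64}}{\Delta_{\max}}\le\frac{C\Lambda_j}{\Lambda\Delta_{(j)}}.$$
Minimizing over $j$ completes the proof. ∎

*Proof of Theorem 3.* Put $s=\sum_ks_k\le\phi B/(2K)$, and define
$$\psi_k=\frac{B\varphi_k-s_k}{B-s},\qquad\hat\psi_k=\frac{B\hat\varphi_k-s_k}{B-s}.$$
Both are probability vectors with entries in $[c/K,C/K]$. In particular, the conditional probability $P_{k,n}$ of serving group $k$ on a Phase 2 task is at most $C/K$.

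Let $\epsilon_{k,n}=\max_t\big(|\hat\theta_k(t)-\theta_k(t)|+|\hat\mu_k(t)-\mu_k(t)|\big)$ at task $n$, and let $\overline\epsilon_n$ be its average over $k$. Then $|\hat r_k(t)-r_k(t)|\le\epsilon_{k,n}$ and $g_k(\hat t_k)\le2\epsilon_{k,n}$. Hoeffding's inequality gives
$$\mathbb P(\epsilon_{k,n}\ge x)\le Ce^{-cnx^2}\ \text{ for }n>2\tau,\qquad\sum_{n\le B+1}\mathbb E\epsilon_{k,n}\le C(\tau+\sqrt B).\tag{11}$$

**Step 1: deadlines.** In Phase 1, at most $\tau+D$ tasks have $m<1$, and each level is used for at most $D$ tasks. By Lemma 2, this phase contributes at most $C(\tau+\min\{\sqrt{n_0},H\})$ to $M$. By (11), Phase 2 contributes at most
$$2\tau+\frac CK\sum_{k,t}\ \sum_{n_0<n\le B+1}g_k(t)e^{-cng_k(t)^2}.$$
For $g=g_k(t)>0$, the inner sum is at most
$$C\min\Big\{Bg,\frac{e^{-cn_0g^2}}g\Big\}\le C\min\Big\{\sqrt B,\frac{e^{-cn_0\Delta_k^2}}{\Delta_k}\Big\}.$$
So $M$ obeys the bound in the theorem.

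**Step 2: shares.** Let $\overline\mu_n=\sum_iP_{i,n}\mu_i(\hat t_i)$ be the conditional mean duration of a Phase 2 task. By the sampling rule,
$$\frac{P_{k,n}\theta_k(\hat t_k)}{r_k^*\,\overline\mu_n}=\frac{\hat\psi_k\,\theta_k(\hat t_k)/\big(r_k^*\hat\mu_k(\hat t_k)\big)}{\sum_i\hat\psi_i\,\mu_i(\hat t_i)/\hat\mu_i(\hat t_i)}=\psi_k+O\Big(\frac{\epsilon_{k,n}+\overline\epsilon_n}K\Big).$$
The last equality uses three facts:

* The denominator is at least $1/t_L$ and equals $1+O(\overline\epsilon_n)$.
* The factor multiplying $\hat\psi_k$ in the numerator is bounded and equals $1+O(\epsilon_{k,n})$.
* We have $|\hat\psi_k-\psi_k|\le C(\epsilon_{k,n}+\overline\epsilon_n)/K$, because $r\mapsto r^{1/\alpha-1}$ is Lipschitz on $[r_0,1]$.

Given Phase 1, the vector $\psi$ is fixed, and the expected duration of Phase 2 lies in $[B-s,B-s+t_L]$. By (11), Phase 2 therefore contributes
$$B\varphi_k-\mathbb Es_k+O\big((\tau+\sqrt B)/K\big)$$
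to $By_k$. By (2), Phase 1 contributes $\mathbb Es_k-W_k$, where $W_k$ is the part of $W$ incurred by group $k$ in that phase. Note that $0\le W_k\le\mathbb Es_k\le B\varphi_k/2$. Adding the two contributions gives
$$\frac{y_k}{\varphi_k}=1-\frac{W_k}{B\varphi_k}+O\Big(\frac{\tau+\sqrt B}B\Big).$$
This is at least $1/4$ when $B\ge C\tau$. Since $h(z)\le C(z-1)^2$ for $z\ge1/4$,
$$B\sum_k\varphi_kh(y_k/\varphi_k)\le C\sum_kW_k+\frac{C(\tau+\sqrt B)^2}B\le C(M+\tau).$$
Proposition 1 completes the proof. ∎

## E Proofs of Propositions 2 and 3

*Proof of Proposition 2.* In Theorem 3 we have $H\le20$ and $n_0\ge cB$. The last term is bounded by the choice of $\eta$, so MCF has regret $O(1/B)$.

For OLUM, $U_k(x)=\frac12\log(2x)$. After a task of duration $x\in[1,2]$, the update is
$$Q_k\leftarrow\Big(Q_k+\frac{xV}{2Q_k}-\rho_k\Big)^+,$$
where $\rho_k\le1/2$ is the reward earned by group $k$. After the first task, it follows that $Q_k\ge\sqrt{2V}-1/2\ge\sqrt V$ always.

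The difference $q=Q_1-Q_2$ lies in $[-1/10,1/2]$ after the first task. It then evolves by
$$q\leftarrow\Big(1-\frac{xV}{2Q_1Q_2}\Big)q-\rho_1+\rho_2,$$
and the factor in parentheses lies in $[0,1]$.

From the second task onward, $\hat r_1(1)=0$, $\hat r_1(2)=1/20$ and $\hat r_2(2)\ge1/16$. So group 1 is served only when $q>0$, and it then earns $1/10$. Consequently $q\ge-1/10$ always. Serving group 1 lowers $q$ by at least $1/10$, and serving group 2 raises it by at most $6/10$.

Let $n=\lfloor\eta^{-2}\rfloor$, so that $14\le n\le B/2$ for large $B$. Suppose the groups receive $N_1$ and $N_2$ of the tasks $2,\dots,n$. The bounds on $q$ give $N_1\le6N_2+6$, and hence $N_2\ge n/14$.

Let $A^\pm$ count the decisions $(2,t^\pm)$ among the first $n$ tasks. Then $A^++A^-\ge n/14$ on every sample path. Let $p_\pm$ be the laws of the first $n$ signs when $d_2=\pm\eta$. By Le Cam's inequality,
$$\mathbb E_+A^-+\mathbb E_-A^+\ge\frac n{14}\sum\min\{p_+,p_-\}\ge\frac n{28}\Big(\sum\sqrt{p_+p_-}\Big)^2=\frac n{28}(1-\eta^2)^n\ge cn.$$
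Each of these mistakes costs $\eta/24$, so $M\ge c/\eta$ on one of the two instances. Now apply Proposition 1. ∎

*Proof of Proposition 3.* We have $H\le1/\Delta_{\max}+\log\log(8K)$ and $\mathbb E[1/\max_k|d_k|]=K/(K-1)$, so $\mathbb EH<\infty$. The last term of Theorem 3 has expectation at most
$$1+C\int_{B^{-1/2}}^1e^{-cn_0x^2}\,\frac{dx}x.$$
This is bounded when $n_0=\Theta(B)$, and it is $O(\log B)$ when $n_0=0$. Both upper bounds follow.

An anytime policy is $b_0$-prompt for a fixed $b_0$ by Corollary 2(i). Integrating Theorem 2 over $\eta$ gives
$$B\cdot\mathbb E\,\mathtt{REG}^\pi(B)\ge c\int_{B^{-1/2}}^{b_0^{-1/2}}\frac{dx}x-C=\frac c2\log\frac B{b_0}-C.\qquad∎$$
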